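# Order-Optimal Complexity Bounds for the Maximal Admissible Set of Switched and Uncertain Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximal admissible set (MAS) of a switched or uncertain linear system is built by imposing the output constraints one prediction step at a time. Published bounds on the number of steps, called the admissibility index, depend on the conditioning of the problem. This paper removes that dependence. Suppose a discrete-time system with $n$ states switches arbitrarily within a bounded set of matrices of joint spectral radius $\rho<1$, and the constraint set is a closed, convex, symmetric neighborhood of the origin. Then the index is at most $5.1(n-1)/(1-\rho)$, and for some systems it is at least $(n-1)/(1-\rho)-1$. Asymmetric compact convex constraints, constant inputs and additive disturbances add one logarithmic term, provided some initial state satisfies the constraints with a margin. For $n\ge2$, the resulting bound is optimal up to an absolute factor in all its parameters. The proofs rest on two inequalities for products of contractions in an arbitrary norm. One of them gives Bochi's norm inequality with the constant $13n$, whose order is optimal.

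## I. Introduction

Let a discrete-time linear system be given by

$$x(t+1)=A(t)x(t),\qquad y(t)=Cx(t),\qquad A(t)\in\mathcal A, \tag{1}$$

with state $x(t)\in\mathbb R^n$, output $y(t)\in\mathbb R^q$ and constraint $y(t)\in\mathbb Y$. The matrix $A(t)$ varies arbitrarily in a nonempty bounded set $\mathcal A$. A finite set describes a switched system, a polytope describes an uncertain or parameter-varying system, and a singleton describes a time-invariant one. Write $\mathcal A^t$ for the set of products of $t$ matrices from $\mathcal A$, and put

$$O_m=\{x:\ C\Pi x\in\mathbb Y\ \text{ for all } \Pi\in\mathcal A^t,\ 0\le t\le m\},\qquad O_\infty=\bigcap_{m\ge0}O_m .$$

The set $O_\infty$ is the *maximal admissible set* (MAS), a basic ingredient of predictive controllers and reference governors [2]–[5]. Its *admissibility index* $t^*$ is the least $m$ with $O_m=O_\infty$. The index determines how many iterations are needed to compute the MAS and limits how many inequalities are needed to store it.

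Ossareh and Kolmanovsky [1] asked how to bound $t^*$ before the MAS is computed, and gave two methods for a single matrix. Their first method uses the Cayley–Hamilton theorem and needs only the eigenvalues and the asymmetry of the constraints. Their second compares two level sets of a Lyapunov function. The first was the tighter in their experiments, which also suggested that the spectral radius governs $t^*$. They left systems with disturbances for future work.

A set of matrices has no characteristic polynomial, and the published bounds for (1) are of the second kind. These include the bounds of Athanasopoulos, Smpoukis and Jungers [6], Dey and Bhasin [7], and Wang and Axehill [8]. They involve an overshoot constant, or the ratio between an outer and an inner radius. Such quantities can be arbitrarily large at a fixed dimension and decay rate.

This paper determines the worst-case order of $t^*$. For symmetric convex constraints and joint spectral radius at most $\rho<1$, we prove

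$$t^*\le \frac{5.1\,(n-1)}{1-\rho}. \tag{2}$$

The number of modes, the size of their entries, the matrix $C$ and the shape of $\mathbb Y$ do not enter. A cascade of $n$ identical first-order lags already has $t^*\ge (n-1)/(1-\rho)-1$. Arbitrary switching therefore costs at most a constant factor in the worst case.

We give two methods, which are counterparts for matrix sets of those in [1]. The first replaces the Cayley–Hamilton theorem by a chain of $n$ seminorms, and is asymptotically exact as $\rho\to0$. The second constructs a Lyapunov norm whose eccentricity relative to the MAS is at most exponential in $n$, and gives (2). Both use Peetre's $K$-functional [9].

The methods estimate how long a product of contractions can keep its norm. For one matrix this question goes back to Pták [10], and it is related to infinite–finite range inequalities for exponential sums [11]. For sets of matrices, Bochi [12] compared a given norm with a nearly extremal one and proved

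$$\|\mathcal A^n\|\le C_n\,\rho(\mathcal A)\,\|\mathcal A\|^{n-1}. \tag{3}$$

His argument gives a constant growing like $n^{3n/2}$ [13]. Breuillard [14] obtained the constant $2^7n^4$ for products of length $2n^2$. Colbrook and Stepaniants [15], settling a conjecture of Epperlein and Wirth [16], recently proved that

$$\|\mathcal A^t\|_2\le n\Big(\frac{2en^2}{n-1}\Big)^{n-1}\big(t\|\mathcal A\|_2\big)^{n-1}\rho(\mathcal A)^{t-n+1}$$

for $n\ge2$ and $\rho(\mathcal A)>0$. Their proof caps the large gaps between the scales of two norms, an idea that our second method shares. Combined with Lemma 1 below, John's theorem and a grouping of factors, their estimate would bound $t^*$ by a multiple of $n\log n/(1-\rho)$. We reach the optimal order by never passing through a Euclidean norm. In particular, we obtain (3) with $C_n=13n$.

Finally, we treat the forced system

$$x(t+1)=A(t)x(t)+w(t),\qquad y(t)=Cx(t)+d(t), \tag{4}$$

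which covers constant inputs and disturbances. For compact convex constraints of asymmetry $\gamma$, which some initial state satisfies with relative margin $\epsilon$, we prove

$$t^*\le n-1+\frac{6.1\,(n-1)+2\ln\kappa}{\ln(1/\rho)},\qquad \kappa=\frac{\gamma+1-\epsilon}{\epsilon}. \tag{5}$$

For $n\ge2$ and all values of the other parameters, some system attains (5) within a factor of 18.

Section II treats unforced systems and the number of inequalities in the MAS. Section III treats (4), and Section IV concludes.

The notation is as follows. We set $\mathcal A^0=\{I\}$. For a vector norm $\|\cdot\|$, the symbol $\|\mathcal A\|$ denotes the supremum of the induced norms of the members of $\mathcal A$. The joint spectral radius is $\rho(\mathcal A)=\lim_t\|\mathcal A^t\|^{1/t}$. By the Rota–Strang theorem [17], for every $\rho>\rho(\mathcal A)$ there is a norm $|\cdot|$ with $|\mathcal A|\le\rho$. Inequalities between seminorms are meant pointwise.

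## II. Main Results: Unforced Systems

Observability is not required. We assume only the following.

**Assumption 1.** The set $\mathcal A$ is bounded and $\rho(\mathcal A)\le\rho<1$. The set $\mathbb Y$ is closed and convex, has the origin in its interior, and satisfies $\mathbb Y=-\mathbb Y$.

**Theorem 1.** *Under Assumption 1, the admissibility index of (1) satisfies:*

*(a) $t^*\le 5.1(n-1)/(1-\rho)$;*

*(b) $t^*\le(n-1)(1+43\rho)$ if $\rho\le1/50$;*

*(c) $t^*\le n-1$ if $\rho\le 1/(13n)$.*

Method 1 will give (b) and (c), and Method 2 will give (a). Both start from the observation that the MAS is itself the unit ball of a seminorm in which every mode is a contraction.

Let $\Gamma(t)$ be the supremum of $\|\mathcal B^t\|$ over all real normed spaces of dimension at most $n$ and all sets $\mathcal B$ of operators with $\|\mathcal B\|\le1$ and $\rho(\mathcal B)\le\rho$. Let $g$ be the gauge of $\mathbb Y$, so that $g$ is a seminorm and $\mathbb Y=\{y:g(y)\le1\}$.

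**Lemma 1.** *Under Assumption 1, if $\Gamma(m+1)<1$, then $t^*\le m$. Moreover, $g(C\Pi x)\le\Gamma(m+1)$ whenever $x\in O_m$, $\Pi\in\mathcal A^t$ and $t>m$.*

*Proof.* Define

$$\|x\|=\sup_{t\ge0}\ \sup_{\Pi\in\mathcal A^t}g(C\Pi x),$$

and let $h(x)$ be the same supremum restricted to $t\le m$. Since $\rho(\mathcal A)<1$, both are finite seminorms. Their unit balls are $O_\infty$ and $O_m$.

We have $\|Ax\|\le\|x\|$ for $A\in\mathcal A$, so the kernel of $\|\cdot\|$ is invariant. On the quotient by this kernel, $\mathcal A$ induces a set of contractions with joint spectral radius at most $\rho$. Hence $\|\Pi x\|\le\Gamma(m+1)\|x\|$ for $\Pi\in\mathcal A^{m+1}$, and

$$\|x\|=\max\Big\{h(x),\ \sup_{\Pi\in\mathcal A^{m+1}}\|\Pi x\|\Big\}\le\max\{h(x),\ \Gamma(m+1)\|x\|\}.$$

Since $\Gamma(m+1)<1$, this forces $\|x\|=h(x)$, so $O_m=O_\infty$. For a product $\Pi$ of length greater than $m$, we also have $g(C\Pi x)\le\|\Pi x\|\le\Gamma(m+1)\|x\|$. ∎

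To estimate $\Gamma$, we interpolate between two norms $\|\cdot\|$ and $|\cdot|$ on $E=\mathbb R^n$ or $\mathbb C^n$. Their $K$-functional is

$$K_s(x)=\min\{\|x'\|+s|x''|:\ x=x'+x''\},\qquad s\ge0 .$$

A minimizing pair is called an *optimal splitting at $s$*. We use four standard facts.

**(K1)** $K_s$ is a seminorm with $K_s\le\|\cdot\|$ and $K_s\le s|\cdot|$. The first bound is an equality for all large $s$, and the second for all small $s$.

**(K2)** If $\mu\ge1$, then $K_s\le K_{\mu s}\le\mu K_s$. In particular, $K_s(x)$ is jointly continuous in $s>0$ and $x$.

**(K3)** An optimal splitting at $s$ satisfies $K_s(x')=\|x'\|$ and $K_s(x'')=s|x''|$.

**(K4)** If $\|A\|\le1$ and $|A|\le\rho$, then $K_s(Ax)\le K_{\rho s}(x)$.

Fact (K3) follows from

$$K_s(x)\le K_s(x')+K_s(x'')\le\|x'\|+s|x''|=K_s(x).$$

The others follow from the definition and the equivalence of norms.

### A. Method 1: A Cayley–Hamilton Inequality for Sets of Matrices

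A single complex matrix has a chain of invariant subspaces of every dimension. If it is a contraction, the distances to these subspaces satisfy inequality (6) below, with $\sigma$ equal to its spectral radius. A set of matrices need not have any nontrivial common invariant subspace. The next theorem shows that the inequalities survive at the cost of a factor 9.

**Theorem 2.** *Let $\|\cdot\|$ be any norm on $E$, let $\|\mathcal A\|\le1$, and let $\sigma>9\rho(\mathcal A)$. There are seminorms $0=p_0\le p_1\le\dots\le p_n=\|\cdot\|$ such that*

$$p_k(Ax)\le(1+\sigma)\,p_{k-1}(x)+\sigma\,p_k(x) \tag{6}$$

*for all $A\in\mathcal A$, $x\in E$ and $1\le k\le n$.*

*Proof.* Choose a norm with $|\mathcal A|\le\sigma/9$, and define the compact sets

$$Z_s=\{x:\ |x|=1,\ K_s(x)=s\}.$$

*Step 1: choice of scales.* Put $s_0=0$. Given $s_k$ with $Z_{s_k}$ empty, put $s_{k+1}=s_k$. Otherwise consider

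$$f(s)=\min_{x\in Z_{s_k}}K_s(x)/s,\qquad s>0 .$$

By (K1) and (K2), this function is continuous, equals 1 for small $s$ and for $s\le s_k$, and tends to 0 at infinity. Choose $s_{k+1}>s_k$ with $f(s_{k+1})=1/9$. In both cases,

$$K_{s_k}(x)=s_k|x|\quad\Longrightarrow\quad s_{k+1}|x|\le9K_{s_{k+1}}(x). \tag{7}$$

*Step 2: the set $Z_{s_n}$ is empty.* Suppose otherwise. Then $Z_{s_0},\dots,Z_{s_n}$ are all nonempty. We construct subspaces $V_k$ of dimension $k$ such that

$$\|v\|\le\frac{s_k}{3}|v|\qquad(v\in V_k), \tag{8}$$

starting from $V_0=\{0\}$.

Given $V_k$, write $s=s_{k+1}$ and take $x\in Z_{s_k}$ with $K_s(x)=s/9$. Since $K_s(x)\ge K_{s_k}(x)=s_k$, we have $s\ge9s_k$. Let $x=x'+x''$ be optimal at $s$ and put $b=|x''|$. Then $b\le1/9$ and $\|x'\|=s(1/9-b)$.

Let $v\in V_k$ and $\tau=|v|$. We claim that

$$|x+v|\ge\tau-1\qquad\text{and}\qquad|x+v|\ge1-\tau/3 .$$

The first bound is the triangle inequality. The second is trivial for $k=0$. For $k\ge1$ it follows from (8), because

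$$s_k|x+v|\ge K_{s_k}(x+v)\ge s_k-\|v\|.$$

Averaging the two bounds with weights $1/3$ and $2/3$ gives $|x+v|\ge1/3+\tau/9$. Therefore

$$|x'+v|\ge\frac13+\frac\tau9-b>0,$$

which shows that $x'\notin V_k$. Using $s\ge9s_k$, we also obtain

$$\|x'+v\|\le s\Big(\frac19-b+\frac\tau{27}\Big)\le\frac s3\,|x'+v| .$$

By homogeneity, $V_{k+1}=V_k+\operatorname{span}\{x'\}$ satisfies (8).

At $k=n$ we have $V_n=E$, so $K_{s_n}\le\|\cdot\|\le s_n|\cdot|/3$. Since $s_n>0$, the set $Z_{s_n}$ is empty, a contradiction.

*Step 3: the seminorms.* Put $p_k=K_{s_k}$. By Step 2 and (K3), every optimal splitting at $s_n$ has $x''=0$. Thus $p_n=\|\cdot\|$.

Let $x=x'+x''$ be optimal at $s_{k-1}$. Then $\|x'\|\le p_{k-1}(x)$. By (K3) and (7),

$$s_k|x''|\le9p_k(x'')\le9\big(p_k(x)+p_{k-1}(x)\big).$$

Substituting these two estimates into $p_k(Ax)\le\|x'\|+(\sigma/9)s_k|x''|$ proves (6). ∎

**Corollary 1.** *For every bounded set $\mathcal A$ of real or complex $n\times n$ matrices and every vector norm,*

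$$\|\mathcal A^n\|\le\big(\|\mathcal A\|+9\rho(\mathcal A)\big)^n-\|\mathcal A\|^n, \tag{9}$$

*and (3) holds with $C_n=13n$.*

*Proof.* The case $\mathcal A=\{0\}$ is trivial, so normalize $\|\mathcal A\|=1$. Let $a_k$ be the supremum of $p_k(\Pi x)$ over $\Pi\in\mathcal A^k$ and $\|x\|\le1$. Then $a_0=0$, and (6) together with $p_k\le\|\cdot\|$ gives $a_k\le(1+\sigma)a_{k-1}+\sigma$. Hence $a_n\le(1+\sigma)^n-1$. Letting $\sigma\downarrow9\rho(\mathcal A)$ proves (9).

Put $u=13n\rho(\mathcal A)$. If $u\ge1$, then (3) is trivial. If $u<1$, then $9/13<\ln2$ gives

$$\|\mathcal A^n\|\le e^{9u/13}-1\le2^u-1\le u. \qquad ∎$$

*Proof of Theorem 1(b) and (c).* If $\rho\le1/(13n)$, then (9) gives $\Gamma(n)\le e^{9/13}-1<1$. Lemma 1 proves (c).

For (b), take $9\rho<\sigma<e^{-1}$, and put

$$\mu=\frac{1+\sigma}{e^{-1}-\sigma},\qquad N=\max_{1\le k\le n}\mu^{n-k}p_k .$$

Then $\|\cdot\|\le N\le\mu^{n-1}\|\cdot\|$. By (6),

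$$N(Ax)\le\big((1+\sigma)/\mu+\sigma\big)N(x)=e^{-1}N(x).$$

Thus $\Gamma(t)\le\mu^{n-1}e^{-t}$, and Lemma 1 gives $t^*\le(n-1)\ln\mu$. As $\sigma\downarrow9\rho$,

$$\ln\mu\to1+\ln(1+9\rho)-\ln(1-9e\rho).$$

The function $-\ln(1-9e\rho)$ is convex, vanishes at 0, and is below $0.68$ at $\rho=1/50$. The limit is therefore at most $1+9\rho+34\rho$. ∎

*Remark 1.* For one matrix, the Cayley–Hamilton theorem gives (9) with 1 in place of 9. Switching does make a difference. Take $\rho=0.4$, $\mathbb Y=[-1,1]$ and

$$A_1=\rho\begin{bmatrix}0&0\\3&-1\end{bmatrix},\qquad A_2=\rho\begin{bmatrix}1&-1\\2&-2\end{bmatrix},\qquad C=\begin{bmatrix}1&1\end{bmatrix}.$$

The identities $A_i^2=-\rho A_i$ and $A_iA_jA_i=-\rho^2A_i$, for $i\ne j$, show that the joint spectral radius is $\rho$. Since $Ce_1=1$, $CA_ie_1=1.2$ and $CA_2A_1e_1=-1.44$, we have $t^*\ge2$. In contrast, every single $2\times2$ matrix of spectral radius $0.4$ has $t^*\le1$ by [1, Theorem 1], because $2\rho+\rho^2<1$.

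### B. Method 2: Lyapunov Norms of Bounded Eccentricity

A Lyapunov norm whose decay rate is close to $\rho(\mathcal A)$ may be arbitrarily eccentric relative to the MAS. We show that giving up a fraction $\eta$ of the stability margin limits the eccentricity to a factor of $12/\eta$ per dimension.

**Theorem 3.** *Let $\|\cdot\|$ be any norm on $E$, and suppose $\|\mathcal A\|\le1$ and $\rho(\mathcal A)<\rho<1$. For $\eta\in(0,1)$, put*

$$r=\rho+\eta(1-\rho),\qquad\omega=12/\eta-3 .$$

*There is a norm $N$ such that*

$$\|\cdot\|\le N\le\omega^{n-1}\|\cdot\|,\qquad N(Ax)\le rN(x)\quad(A\in\mathcal A,\ x\in E).$$

*Proof.* Choose a norm with $|\mathcal A|\le\rho$. Scale it so that $|\cdot|\le\|\cdot\|$, with equality on some line $V_1$. We construct norms $N_k$, numbers $s_k>0$ and subspaces $V_k$ of dimension at least $k$ such that:

1. $N_k(Ax)\le rN_k(x)$ for all $A\in\mathcal A$ and $x\in E$;
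2. $3K_{s_k}\le N_k\le3s_k|\cdot|$;
3. $N_k\le\omega^{k-1}\|\cdot\|$;
4. $N_k(v)\ge\|v\|$ for all $v\in V_k$.

The theorem then holds with $N=N_n$.

*Base case.* Take $N_1=|\cdot|$ and $s_1=1/3$.

*Induction step.* For $s\ge\omega s_k$, define the norm

$$W_s=\max\{3K_s,\ \omega N_k\}.$$

Call $s$ *feasible* if $3K_{\rho s}\le rW_s$. The value $s=\omega s_k$ is feasible. Indeed, $r\omega\ge\eta\omega>1$, so (K2) and property 2 give

$$3K_{\rho\omega s_k}\le3K_{r\omega s_k}\le3r\omega K_{s_k}\le r\omega N_k .$$

For any feasible $s$, the choice $N_{k+1}=W_s$, $s_{k+1}=s$ has property 1 by (K4). It has properties 2 and 3 by (K1), since $s\ge\omega s_k$ and $\omega\ge3$. It remains to obtain property 4.

If there are arbitrarily large feasible values, choose one with $K_s=\|\cdot\|$ and put $V_{k+1}=E$.

Otherwise, the function $s\mapsto\max_{x\ne0}3K_{\rho s}(x)/W_s(x)$ is continuous, so there is a largest feasible $s$, and the function equals $r$ there. Take $x$ with

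$$W_s(x)=1,\qquad3K_{\rho s}(x)=r .$$

Let $x=x'+x''$ be optimal at $s$, and put $a=3\|x'\|$ and $b=3s|x''|$. Then $a+b\le1$ and $a+\rho b\ge r$. These inequalities imply $a\ge\eta$. By property 2,

$$\omega N_k(x')\le\omega N_k(x)+3\omega s_k|x''|\le1+b\le2-a .$$

Put $z=x'/\|x'\|$. Using (K3), we obtain

$$K_s(z)=\|z\|=1,\qquad\omega N_k(z)\le\frac6a-3\le\frac{\omega-3}2 .$$

Let $v\in V_k$ and $\tau=\|v\|$. If $\tau\le1/2$, then

$$3K_s(z+v)\ge3(1-\tau)\ge1+\tau .$$

If $\tau\ge1/2$, then property 4 gives

$$\omega N_k(z+v)\ge\omega\tau-\frac{\omega-3}2\ge1+\tau .$$

In both cases $W_s(z+v)\ge1+\tau\ge\|z+v\|$. In particular $z+v\ne0$, so $z\notin V_k$. By homogeneity, property 4 holds on $V_{k+1}=V_k+\operatorname{span}\{z\}$. ∎

Applying Theorem 3 with a slightly larger $\rho$ and passing to the limit, we obtain

$$\Gamma(t)\le(12/\eta-3)^{n-1}\big(\rho+\eta(1-\rho)\big)^t,\qquad0<\eta<1. \tag{10}$$

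*Proof of Theorem 1(a).* With $\eta=2/9$, inequality (10) gives

$$\Gamma(t)\le51^{n-1}\exp\big(-\tfrac79(1-\rho)t\big).$$

Since $\frac97\ln51<5.1$, the right-hand side is less than 1 for $t>5.1(n-1)/(1-\rho)$. Apply Lemma 1. ∎

### C. Comparison with Lower Bounds

For $n\ge2$ and $0<\rho<1$, consider the cascade

$$J=\rho I+(1-\rho)S,\qquad c=e_n^{\mathsf T},$$

where $Se_i=e_{i+1}$ for $i<n$ and $Se_n=0$. Put

$$\beta(t)=cJ^te_1=\binom t{n-1}(1-\rho)^{n-1}\rho^{t-n+1},\qquad T_n=\Big\lceil\frac{n-1}{1-\rho}\Big\rceil-1 .$$

Note that $T_n\ge n-1$.

**Theorem 4.** *Let $n\ge2$ and $0<\rho<1$.*

*(a) The system with $\mathcal A=\{J\}$, $C=c$ and $\mathbb Y=[-1,1]$ has $t^*\ge T_n$.*

*(b) For every integer $t>(n-1)/(1-\rho)$, we have $\beta(t)\le\Gamma(t)\le33^{n-1}\beta(t)$.*

*Proof.* (a) We have $\beta(t)=0$ for $t<n-1$. For $t\ge n$, the ratio $\beta(t)/\beta(t-1)=t\rho/(t-n+1)$ exceeds 1 exactly when $t\le T_n$. Hence $\beta$ first attains its maximum at $T_n$.

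For small $\delta>0$, the positive sequence $cJ^t(e_1+\delta e_n)=\beta(t)+\delta\rho^t$ has its only maximum at $T_n$. Rescaling gives a state $\hat x$ with

$$cJ^{T_n}\hat x=1,\qquad0<cJ^t\hat x<1\quad(t\ne T_n). \tag{11}$$

A slightly larger multiple of $\hat x$ lies in $O_{T_n-1}\setminus O_{T_n}$.

(b) The lower bound holds because $J$ is a contraction in the $\ell^1$ norm. For the upper bound, put $\ell=n-1$ and take

$$\eta=\frac{\ell\rho}{(t-\ell)(1-\rho)}\in(0,1)$$

in (10). This gives

$$\Gamma(t)\le12^\ell\Big(\frac t\ell\Big)^\ell\Big(1+\frac\ell{t-\ell}\Big)^{t-\ell}(1-\rho)^\ell\rho^{t-\ell}\le(12e)^\ell\beta(t),$$

where we used $(t/\ell)^\ell\le\binom t\ell$. Finally, $12e<33$. ∎

*Remark 2.* In the $\ell^1$ norm, $\|J\|=1$ and $\|J^n\|=1-(1-\rho)^n$. Letting $\rho\to0$ shows that any constant valid in (3) is at least $n$. Corollary 1 thus has the optimal order.

We now turn from prediction steps to inequalities. The exact MAS can be exponentially large in $1/(1-\rho)$. In fixed dimension, an invariant approximation of polynomial size always exists.

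**Theorem 5.** *Suppose Assumption 1 holds.*

*(a) With $M\ge2$ modes and $\mathbb Y=[-1,1]$, the MAS has at most $4M^{5.1(n-1)/(1-\rho)}$ facets. For every $n=3k\ge6$, $M\ge2$ and $\rho\in(0,1)$, some such system has at least $2M^{T_k}$ facets.*

*(b) For every $\delta\in(0,1)$, there is a polyhedron $P$, invariant under all $A\in\mathcal A$, with $(1-\delta)O_\infty\subseteq P\subseteq O_\infty$ and at most $\big(33n/(\delta(1-\rho))\big)^n$ defining inequalities.*

*Proof.* (a) The MAS is defined by $2\sum_{t\le t^*}M^t\le4M^{t^*}$ inequalities, so Theorem 1 gives the upper bound.

For the lower bound, define $3\times3$ matrices $G_0,\dots,G_{M-1}$ by the polynomial identity

$$(1,s,s^2)\,G_i=\Big(1,\ \frac{s+i}M,\ \Big(\frac{s+i}M\Big)^2\Big).$$

Their products of length $t$ correspond bijectively to the substitutions $s\mapsto(s+j)/M^t$, with $0\le j<M^t$. These products are uniformly bounded and have top-left entry 1.

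Take $J$, $c$ and $\hat x$ in dimension $k$, and set $A_i=J\otimes G_i$ and $C=c\otimes(1,0,0)$. The joint spectral radius is $\rho$. The rows $C\Pi$ at time $t$ are

$$cJ^t\otimes(1,s,s^2),\qquad s=j/M^t,\quad0\le j<M^t .$$

Fix one of the $M^{T_k}$ values $s_0$ occurring at time $T_k$. At the state $\hat x\otimes(1-s_0^2,\,2s_0,\,-1)^{\mathsf T}$, the outputs are

$$(cJ^t\hat x)\big(1-(s-s_0)^2\big)\in(0,1].$$

By (11), the value 1 occurs only for $(t,s)=(T_k,s_0)$. Exactly one of the finitely many defining inequalities is active at this state, so it defines a facet. Varying $s_0$ and using symmetry gives $2M^{T_k}$ distinct facets.

(b) Put $\alpha=\delta(1-\rho)/(11n)$ and $\lambda=1-\alpha$. Let $O'$ be the MAS of $\lambda^{-1}\mathcal A$, and let $m$ be its index. Since $1-\rho/\lambda\ge(1-\rho)/2$, Theorem 1 gives $m+1\le11n/(1-\rho)$. Furthermore,

$$\lambda^mO_\infty\subseteq O'\subseteq O_\infty,\qquad AO'\subseteq\lambda O'\quad(A\in\mathcal A).$$

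By the usual volume estimate, the polar of $O'$ contains an $\alpha$-net $F$, in its own gauge, with at most $(3/\alpha)^n$ elements. The function $\max_{f\in F}f^{\mathsf T}x$ lies between $\lambda$ and 1 times the gauge of $O'$. Therefore

$$P=\{x:\ f^{\mathsf T}x\le\lambda\ \text{ for all }f\in F\}$$

satisfies $\lambda O'\subseteq P\subseteq O'$, and hence is invariant. It contains $\lambda^{m+1}O_\infty$, and $\lambda^{m+1}\ge1-(m+1)\alpha\ge1-\delta$. ∎

## III. Main Results: Systems with Inputs and Disturbances

Consider (4), where the triple $(A(t),w(t),d(t))$ is chosen at each time from a given set. Let $\mathcal A$ be the set of first components. The disturbances may therefore depend on the mode. Now $O_m$ denotes the set of initial states for which $y(0),\dots,y(m)\in\mathbb Y$ under every choice of triples, and $t^*$ is defined as before.

**Assumption 2.** The set $\mathcal A$ is bounded and $\rho(\mathcal A)\le\rho$, where $0<\rho<1$. The set $\mathbb Y$ is compact and convex, has the origin in its interior, and satisfies $-\mathbb Y\subseteq\gamma\mathbb Y$ with $\gamma\ge1$. There are a state $\bar x$ and a number $\epsilon\in(0,1]$ such that every output trajectory starting from $\bar x$ remains in $(1-\epsilon)\mathbb Y$.

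For a box, the least such $\gamma$ is the asymmetry used in [1]. Recall that $\kappa=(\gamma+1-\epsilon)/\epsilon\ge1$.

### A. Upper Bound

**Theorem 6.** *Under Assumption 2, for every $\eta\in(0,1)$,*

$$t^*\le\frac{(n-1)\ln(12/\eta-3)+\ln\kappa}{-\ln\big(\rho+\eta(1-\rho)\big)}. \tag{12}$$

*In particular, (5) holds.*

*Proof.* Let $m$ be the integer part of the right-hand side. By (10), $\Gamma(m+1)<1/\kappa\le1$.

Take $x\in O_m$ and any sequence of triples. Let $y$ and $\bar y$ be the resulting outputs from $x$ and $\bar x$. Their difference is an output of (1) from $x-\bar x$, and every such output arises in this way. For $t\le m$,

$$y(t)-\bar y(t)\in\big(1+\gamma(1-\epsilon)\big)\mathbb Y,\qquad\bar y(t)-y(t)\in(\gamma+1-\epsilon)\mathbb Y .$$

Both factors are at most $\epsilon\kappa$. Hence $y(t)-\bar y(t)\in\epsilon\kappa\,\mathbb Y_0$ for $t\le m$, where $\mathbb Y_0=\mathbb Y\cap(-\mathbb Y)$.

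Apply Lemma 1 to (1), with constraint set $\mathbb Y_0$ and initial state $(x-\bar x)/(\epsilon\kappa)$. It gives $y(t)-\bar y(t)\in\epsilon\mathbb Y_0$ for all $t>m$. For those times,

$$y(t)\in(1-\epsilon)\mathbb Y+\epsilon\mathbb Y=\mathbb Y .$$

Thus $x\in O_\infty$, which proves (12).

For (5), choose $\eta=\sqrt\rho/(1+\sqrt\rho)$. Then $\rho+\eta(1-\rho)=\sqrt\rho$ and $12/\eta-3\le21/\sqrt\rho$. Since $2\ln21<6.1$, inequality (12) implies (5). ∎

*Remark 3.* The theorem covers three standard settings.

- For an unforced system with asymmetric constraints, take $\bar x=0$ and $\epsilon=1$. Then $\kappa=\gamma$.
- For the constant-input problem of [1], fix an input whose steady-state output lies in $(1-\epsilon)\mathbb Y$, and let $\bar x$ be its equilibrium. The bound is uniform over these inputs, so it applies to the MAS with the tightened steady-state constraint.
- For bounded disturbances, take $\bar x=0$. The assumption then says that the outputs reachable from the origin lie in $(1-\epsilon)\mathbb Y$. This gives a bound for the robust MAS, as requested in [1].

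*Remark 4.* Any certified upper bound on the joint spectral radius that is less than 1 may be used as $\rho$. For a polytopic system, it suffices to find $P\succ0$ with $A_i^{\mathsf T}PA_i\preceq\rho^2P$ at every vertex. The matrix $P$ does not appear in the bound, and no level sets have to be computed. A data-dependent bound can still be smaller for a particular system.

### B. Comparison with Lower Bounds

**Theorem 7.** *For all $n\ge2$, $\rho\in(0,1)$, $\gamma\ge1$ and $\epsilon\in(0,1]$, some system satisfying Assumption 2 has*

$$t^*\ge\max\Big\{T_n,\ \frac{\ln\kappa}{2\ln(1/\rho)}\Big\}.$$

*For this system, the right-hand side of (5) is at most $18t^*$.*

*Proof.* Take $\mathcal A=\{J\}$, $C=c$, $w=0$, $d=1-\epsilon$ and $\mathbb Y=[-\gamma,1]$. Assumption 2 holds with $\bar x=0$. The constraint reads

$$-\epsilon\kappa\le cJ^tx\le\epsilon .$$

By (11), a multiple of $\hat x$ slightly larger than $\epsilon\hat x$ first violates it at time $T_n$. Hence $t^*\ge T_n\ge1$.

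Put $m=t^*$. Since $cJ^te_n=\rho^t$ and $cJ^te_{n-1}=t(1-\rho)\rho^{t-1}$, there is a state $x$ with

$$cJ^tx=\epsilon\kappa\,\rho^t\,\frac{t-m}m .$$

This state lies in $O_m=O_\infty$. The constraint at time $2m$ gives $\kappa\rho^{2m}\le1$, which is the second lower bound.

Finally, $n-1\le t^*$ and

$$\frac{n-1}{\ln(1/\rho)}\le\frac{n-1}{1-\rho}\le T_n+1\le2t^*.$$

The right-hand side of (5) is therefore at most $(1+12.2+4)t^*$. ∎

## IV. Conclusions and Future Work

For stable linear systems of dimension at least two under arbitrary switching, with convex constraints that can be met with a margin, the worst-case admissibility index has been determined up to an absolute factor. It depends only on the dimension, the joint spectral radius, the asymmetry and the margin. The same arguments give the optimal order of the constant in Bochi's norm inequality.

The numerical constants are not claimed to be optimal. Remark 1 shows that switching can increase the worst-case index, and it remains open whether it increases the leading constant as $n\to\infty$. Controlled invariant sets are also outside the present analysis, because Method 2 takes the maximum of two Lyapunov norms, and two control Lyapunov functions may require different inputs.

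## References

[1] H. R. Ossareh and I. Kolmanovsky, "On complexity bounds for the maximal admissible set of linear time-invariant systems," arXiv:2302.02246, 2023.

[2] E. G. Gilbert and K. T. Tan, "Linear systems with state and control constraints: The theory and application of maximal output admissible sets," *IEEE Trans. Autom. Control*, vol. 36, 1991.

[3] I. Kolmanovsky and E. G. Gilbert, "Theory and computation of disturbance invariant sets for discrete-time linear systems," *Math. Probl. Eng.*, vol. 4, 1998.

[4] B. Pluymers, J. A. Rossiter, J. A. K. Suykens, and B. De Moor, "The efficient computation of polyhedral invariant sets for linear systems with polytopic uncertainty," *Proc. American Control Conference*, 2005.

[5] F. Blanchini and S. Miani, *Set-Theoretic Methods in Control*. Birkhäuser, 2008.

[6] N. Athanasopoulos, K. Smpoukis, and R. M. Jungers, "Invariance in constrained switching systems," arXiv:1702.00598, 2017.

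[7] A. Dey and S. Bhasin, "Computation of maximal admissible robust positive invariant sets for linear systems with parametric and additive uncertainties," arXiv:2406.00355, 2024.

[8] K. Wang and D. Axehill, "The maximal robust positively invariant set for linear difference inclusions," arXiv:2609.39499, 2026.

[9] J. Bergh and J. Löfström, *Interpolation Spaces: An Introduction*. Springer, 1976.

[10] V. Pták, "Norms and the spectral radius of matrices," *Czechoslovak Math. J.*, vol. 12, 1962.

[11] T. Erdélyi, "Inequalities for exponential sums," *Sb. Math.*, vol. 208, 2017.

[12] J. Bochi, "Inequalities for numerical invariants of sets of matrices," *Linear Algebra Appl.*, vol. 368, 2003.

[13] V. Kozyakin, "On accuracy of approximation of the spectral radius by the Gelfand formula," arXiv:0810.2856, 2008.

[14] E. Breuillard, "On the joint spectral radius," arXiv:2103.09089, 2021.

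[15] M. J. Colbrook and G. Stepaniants, "Numerical linear algebra, explained: Twenty problem resolutions," arXiv:2611.40370, 2026, Section 2.

[16] J. Epperlein and F. Wirth, "The joint spectral radius is pointwise Hölder continuous," arXiv:2311.18633, 2023.

[17] G.-C. Rota and G. Strang, "A note on the joint spectral radius," *Indag. Math.*, vol. 22, 1960.
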